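# The Cost of Exploring with a Class-Specific Planner

Claude

*Autonomous unpublished manuscript*

## Abstract

KWIK-Rmax hands its planner an optimistic model, which need not belong to the class being learned. Sample-based planners accept such models but take time exponential in the horizon. We ask what can be gained from a fast planner that works only inside the class. Consider domains with known rewards in $[0,1]$ whose dynamics depend on $d$ coins of unknown bias, with at most $m$ flips per step, and a planner valid for every setting of the biases. Let $\Lambda=m/((1-\gamma)^2\epsilon)$, where $\epsilon\le1$. Discretizing the biases gives $O(\Lambda)^d$ models to solve. We show that the right exponent is $d/2$, up to an additive constant. Given a KWIK learner, our agent is PAC-MDP and solves $O(\Lambda)^{d/2}$ models per step, times a logarithm. Conversely, when $d\log\Lambda$ is at most a small constant times the horizon, every black-box agent needs $\Omega(\Lambda)^{d/2}$ calls and suboptimal steps in total. Under the randomized Strong Exponential Time Hypothesis, the coefficient $1/2$ is also optimal for explicit Stochastic STRIPS domains with a polynomial-time learner and an exact polynomial-time planner.

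## Introduction

A model-based reinforcement-learning agent has a learner and a planner. Walsh, Goschin, and Littman (2010) showed that a KWIK learner can be paired with a sample-based planner, giving polynomial sample complexity and computation independent of the number of states. That computation is still exponential in the horizon. They therefore closed by proposing integration with planners built for particular classes, such as DBNs and Stochastic STRIPS. They noted that an existing system of this kind (Degris, Sigaud, and Wuillemin 2006) came with no complexity analysis.

The obstacle to such an integration is optimism. KWIK-Rmax replaces each unknown transition by a jump to a state of maximal value. A general-purpose planner tolerates this change, but a specialized planner may depend on the very structure that it destroys. The agent can instead fill in the unknown probabilities with guesses and solve the resulting legal models. The question is how many guesses it needs.

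This paper determines that number, up to a constant per unknown probability and a polynomial whose degree does not depend on $d$. We (1) prove an unconditional lower bound of $\Omega(\Lambda)^{d/2}$ for agents that treat their components as black boxes, (2) transfer the bound to explicit domains under standard complexity assumptions, and (3) give an agent that attains the exponent. The first result also shows that an exact planner for the class cannot, in general, remove the exponential dependence on the horizon.

## Learning Compact Models

We begin with the learning criteria and the domains to which we apply them.

### PAC-MDP and KWIK

Rewards are known and lie in $[0,1]$. We write $H=1/(1-\gamma)$ and assume $H\ge2$ and $0<\epsilon\le1$. Let $V_t^{\mathcal A}$ be the expected discounted return of agent $\mathcal A$ from step $t$, given everything that has happened so far.

**Definition 1.** *Step $t$ is **bad** if $V_t^{\mathcal A}<V^*(s_t)-\epsilon$. An agent has **sample complexity** $\zeta$ if, with probability at least $1-\delta$, at most $\zeta$ steps are bad. It is PAC-MDP if $\zeta$ is polynomial in $H$, $1/\epsilon$, $1/\delta$ and the size $|M|$ of the domain description.*

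A KWIK learner (Li, Littman, and Walsh 2008) receives adversarially chosen state–action pairs. It answers each with either a next-state distribution, which we can sample, or $\perp$. After $\perp$ it may observe a real transition. With probability $1-\delta$, all its predictions are within $\alpha$ in total variation and it needs at most $B(\alpha,\delta)$ observations.

We take the learner to be deterministic and to change only after an observation. An adversary could ask for an inaccurate prediction as soon as one existed, so the guarantee covers all inputs at once. In particular, it covers queries made during simulation.

### Domains with Unknown Probabilities

**Definition 2.** *A **$(d,m)$-family** is a set of MDPs $\{M_\theta:\theta\in[0,1]^d\}$ with common states, actions, rewards and simulator. To draw a transition, the simulator uses its own randomness and makes at most $m$ flips. Each flip uses one of $d$ coins, chosen adaptively, and coin $i$ has bias $\theta_i$. The simulator has no other access to $\theta$.*

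The agent acts in an unknown $M_{\theta^*}$ and may run the simulator with biases of its choice. It observes states but not necessarily flips. Throughout,
$$\Lambda=mH^2/\epsilon.$$

A binary DBN with known structure is such a family, with one coin per unknown table entry. So is a Stochastic STRIPS domain with known preconditions and outcome lists, since a choice among $j$ outcomes can be made with $j-1$ coins. Both have polynomial KWIK bounds (Li, Littman, and Walsh 2008; Walsh et al. 2009).

## Class-Specific Planners

**Definition 3.** *A **class planner** $P$ takes any $\theta\in[0,1]^d$ and provides a stationary, possibly stochastic, policy $P(\theta)$ that is $\epsilon/15$-optimal from every state of $M_\theta$. It is **exact** if the policy is optimal. Nothing is promised for models outside the family.*

By coupling, changing every bias by at most $1/\Lambda$ changes the value of any policy by at most $\epsilon$. Solving a grid of $O(\Lambda)^d$ models therefore produces a near-optimal policy for $\theta^*$. We first show that no agent can do much better than the square root of this count.

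### The Vault Domain

Let $q$ be a power of two. A *key* is a vector $x\in\{0,\dots,q-1\}^d$, written with $n=d\log_2q$ bits. It names the biases $p_i(x)=\frac14+\frac{x_i}{2q}$. A vault domain is specified by a set of *valid* keys and an integer $k\ge1$. Put $\Delta=64\epsilon/H$, which will always be below $1/2$. The domain repeats the following episode forever.

1. The agent types a key $x$, one bit at a time.
2. The agent submits or quits. The vault *opens* if it submits a valid key.
3. If the vault stays closed, no unknown coin is flipped and the payoff is $\frac12-\Delta$. If it opens, the domain draws $i$ uniformly from $\{1,\dots,d\}$ and runs two independent comparisons. Each flips coin $i$ and a known coin of bias $p_i(x)$, $k$ times apiece, and records the sign of the difference in heads. If the signs are $Z_1,Z_2\in\{-1,0,1\}$, the payoff is $(1-Z_1Z_2)/2$.
4. The payoff is received as the reward on every remaining step of the episode.

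There are no other rewards, and there are no choices after stage 2. Stages 1–3 together last a fixed number of steps, at most $H$. Stage 4 lasts a fixed number of steps, at least $H$.

Let $G(\vartheta,p)$ be the expected sign when the two coins have biases $\vartheta$ and $p$. Opening the vault with $x$ has expected payoff
$$\frac12-\frac1{2d}\sum_{i=1}^dG(\theta_i,p_i(x))^2.\tag{1}$$
A planner thus has no reason to reveal a key unless it is asked about biases close to the ones that key names. The next lemma says how close.

**Lemma 1.** *For $p\in[\frac14,\frac34]$ and $\vartheta\in[0,1]$, we have $G(p,p)=0$ and $|G(\vartheta,p)|\ge\frac1{100}\min\{1,\sqrt k\,|\vartheta-p|\}$.*

*Proof.* The first claim follows by symmetry. Let $a$ and $b$ be the mass functions of $\mathrm{Bin}(k-1,\vartheta)$ and $\mathrm{Bin}(k-1,p)$. Differentiating one flip at a time gives
$$\frac{\partial G}{\partial\vartheta}=k\Pr\big[\mathrm{Bin}(k-1,\vartheta)-\mathrm{Bin}(k,p)\in\{-1,0\}\big]\ge k\sum_ja_jb_j.$$

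Suppose $|\vartheta-p|\le1/(8\sqrt k)$. The KL divergence of one flip is at most $(\vartheta-p)^2/(p(1-p))$. By Pinsker's inequality, $a$ and $b$ are within $1/4$ in total variation.

Let $I$ be the set of integers within $\sqrt k$ of $(k-1)p$. Then $|I|\le3\sqrt k$, and $b(I)\ge3/4$ by Chebyshev's inequality. Hence $\sum_{j\in I}\min(a_j,b_j)\ge1/2$, and Cauchy–Schwarz gives $\sum_ja_jb_j\ge1/(12\sqrt k)$.

The derivative is therefore at least $\sqrt k/12$ in this range, and it is nonnegative everywhere. Integrating from $p$ proves the claim. □

**Lemma 2.** *Suppose $\theta^*=p(x^*)$ for a valid key $x^*$. An agent with sample complexity $\zeta$ at $\delta=1/3$ opens the vault within $\zeta+1$ episodes with probability at least $1/2$.*

*Proof.* By (1), the best expected payoff in an episode is $1/2$. Seen from the start of an episode, its payoff has discounted weight at least $H\gamma^{2H}\ge H/16$. Suppose the vault stays closed in this episode with conditional probability $\rho$. Later episodes cannot repay the loss, so $V^*-V_t^{\mathcal A}\ge\rho\Delta H/16=4\rho\epsilon$. If the episode's first step is not bad, then $\rho\le1/4$.

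With probability at least $2/3$, one of the first $\zeta+1$ episodes starts with a step that is not bad. The first such start is a stopping time. The vault therefore opens with probability at least $\frac23\cdot\frac34$. □

### A Negative Case for Black-Box Agents

A *black-box* agent knows the numerical parameters, states, actions and rewards. All its other information comes from real experience and from calls to the simulator, learner and planner. It may call the simulator at any state. We even allow one planner call to return the entire optimal policy and state-value function.

**Theorem 1.** *There is an absolute constant $c>0$ with the following property. Let $d,m\ge1$ and $H\ge2$ be integers, let $\epsilon\in(0,1]$, and suppose $d\log_2\Lambda\le cH$. There is a collection of two-action $(d,m)$-families, each with an exact class planner and a polynomial KWIK bound, on which the following holds. If a black-box agent always has sample complexity $\zeta$ at $\delta=1/3$ and makes at most $N$ calls in its first $2H(\zeta+1)$ steps, then*
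$$N+\zeta+1\ge(c\Lambda)^{d/2}.$$

*Proof.* For small $c$, the hypothesis forces $H$ to be large. Take $k=m\lfloor H/8\rfloor$, and let $q$ be the largest power of two not exceeding $\sqrt{k/\Delta}/200$. Then
$$\sqrt\Lambda/12800\le q\le\sqrt\Lambda.$$
Typing takes $n\le H/2$ steps and the comparisons take at most $H/4$ steps. We pad stages 1–3 to $H$ steps and let stage 4 last $H$ steps.

There is one family for each key $x^*$, in which $x^*$ is the only valid key. The state records the head counts. The KWIK learner answers $\perp$ on transitions that flip coin $i$ until it can estimate $\theta_i$ to within $\alpha/m$. It predicts all other transitions exactly. Its bound is $O(dm^2\alpha^{-2}\ln(2d/\delta))$. The planner returns the policy "type zeros and quit" whenever that policy is optimal.

Say that a planner call at $\theta$ *exposes* $x$ if (1) is at least $\frac12-\Delta$, that is, if $\sum_iG(\theta_i,p_i(x))^2\le2d\Delta$. The number of exposed keys is at most
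$$e^{2d}\prod_{i=1}^d\ \sum_{x_i=0}^{q-1}\exp\!\big(-G(\theta_i,p_i(x))^2/\Delta\big).$$
The named biases are spaced $1/(2q)\ge100\sqrt{\Delta/k}$ apart. By Lemma 1, each inner sum is at most
$$q\,e^{-10^{-4}/\Delta}+2\sum_{j\ge0}e^{-j^2}\le4.$$
Here the first term is at most 1 because $\ln q\le cH$ and $\Delta\le64/H$. So one planner call exposes at most $(4e^2)^d\le30^d$ keys. A simulator call, learner call or real step that submits $x$ exposes only $x$. Other calls and steps expose nothing.

Now run the agent on the family with no valid key, for $\zeta+1$ episodes or until it attempts call $N+1$. This run exposes at most $(N+\zeta+1)30^d$ keys. Couple it with the run on the family for $x^*$, with $\theta^*=p(x^*)$. All answers and observations agree until $x^*$ is exposed, and the vault cannot open earlier. Averaging Lemma 2 over a uniform $x^*$ gives
$$(N+\zeta+1)(30/q)^d\ge1/2.$$
The lower bound on $q$ completes the proof. □

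Taking $m=\epsilon=1$ and $d=\Theta(H/\log H)$ gives a bound of $2^{\Omega(H)}$. Any black-box PAC-MDP agent then makes exponentially many calls on some step, although its planner is exact and each call has unit cost.

### A Negative Case in Stochastic STRIPS

An agent might hope to do better by reading the domain description or the planner's code. Define its *cost* as $\zeta+1$, at $\delta=1/3$, times its running time per step. We use the following consequence of the randomized Strong Exponential Time Hypothesis (SETH; see Impagliazzo and Paturi 2001). For no $\kappa>0$ can a randomized algorithm decide satisfiability of $n$-variable CNF formulas $\Phi$ in time $2^{(1-\kappa)n}\mathrm{poly}(|\Phi|)$.

**Theorem 2.** *There is a class of Stochastic STRIPS $(d,1)$-families, with everything known except the $d$ probabilities, that has a polynomial-time KWIK learner with a polynomial bound. It also has an exact class planner running in time polynomial in $|M|$, $H$ and the length of $\theta$. For agents given the description and both programs:*

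*(a) No agent has cost polynomial in $|M|$, $H$ and $1/\epsilon$, unless $\mathrm{NP}=\mathrm{RP}$.*

*(b) Under randomized SETH, no agent has cost $f(d)\,|M|^a\Lambda^{(1/2-\kappa)d+a}$, for any function $f$ and constants $a,\kappa>0$.*

*Both statements hold even if the time at step $t$ may grow by a further factor polylogarithmic in $t$.*

*Proof.* Let $d$ be a power of two, and pad $\Phi$ so that $d$ divides its number of variables $n$. Put $q=2^{n/d}$, choose any $k\in\{1,\dots,q\}$, and call a key valid if it satisfies $\Phi$.

*Encoding.* An episode is a program of size $\mathrm{poly}(|\Phi|)$, made of loops with fixed iteration counts whose bodies evaluate Boolean circuits. Each instruction tests or writes one bit, and branches are padded to equal duration. The index $i$ and the known coin are generated from fair bits. Each unknown coin has a single instruction, which sets a previously cleared bit with probability $\theta_i$. Stage 4 has one copy for each of the four possible payoffs, and it ends by resetting the memory.

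As in the simulation of Bylander (1994), we use one fluent per memory bit and one per instruction. An instruction becomes one operator, or two if it is a test or an agent's choice. Each precondition consists of the instruction's fluent and at most one other literal. Only applicable operators may be chosen, and the states are those reachable from the start under some outcomes.

Stages 1–3 fit in $H=k\cdot\mathrm{poly}(|\Phi|)$ steps, where we take $H\ge dk$. An episode lasts at most $q\cdot\mathrm{poly}(|\Phi|)$ steps. Set
$$\epsilon=\min\{1,\ kH/(10^8dq^2)\},\qquad\text{so that}\qquad\Lambda\le q^2\,\mathrm{poly}(|\Phi|).$$

*Learner and planner.* All flips are visible, so counting them gives the KWIK learner. Given $\theta$, the planner rounds each $\theta_i$ to the nearest named bias and obtains a key $x$. Any other key is at least $1/(4q)$ away from $\theta$ in some coordinate. By Lemma 1 and (1), its expected payoff is at most
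$$\frac12-\frac{k}{32\cdot10^4\,dq^2}<\frac12-\Delta.$$
It is therefore optimal to type $x$, and to submit only if the typed key is $x$, it satisfies $\Phi$, and (1) exceeds $\frac12-\Delta$. Expression (1) can be computed exactly from $O(dk^2)$ binomial terms.

*Reduction.* We can simulate the agent without knowing $\theta^*$ until the vault first opens, and an opening exhibits a satisfying assignment. If $\Phi$ is satisfiable, Lemma 2 shows that $\zeta+1$ episodes produce one with probability at least $1/2$.

For (a), pad $n$ to a power of two and take $d=n$ and $k=1$. All parameters are then polynomial in $|\Phi|$. For (b), we may assume $\kappa<1/2$, and we fix $d\ge(2a+1)/\kappa$. The simulation takes time
$$2^{(1-2\kappa)n+(2a+1)n/d}\,\mathrm{poly}(|\Phi|)\le2^{(1-\kappa)n}\,\mathrm{poly}(|\Phi|).$$
In both cases, factors polylogarithmic in $t$ are polynomial in $|\Phi|$. □

With $k=1$ the horizon is polynomial in $|\Phi|$, and with $k=q$ we have $\epsilon\ge10^{-8}$. Part (b) thus applies separately to the factors $\epsilon^{-d/2}$ and $H^d$.

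## Cell Search

We now build a search procedure that attains the exponent. Reparameterize the biases by $\theta_i(\varphi)=\sin^2\varphi_i$, the classical variance-stabilizing transformation. Every $\varphi\in\mathbb R^d$ is then a legal model, and the true model has a representative $\varphi^*\in[0,2]^d$. Fix the current state $s$ and write
$$f_\pi(\varphi)=V^\pi_{\theta(\varphi)}(s)/H\in[0,1],\qquad f^*=V^*(s)/H.$$

**Lemma 3.** *For every fixed policy $\pi$ and all $\varphi,u\in\mathbb R^d$,*
$$|f_\pi(\varphi+u)-f_\pi(\varphi)-\nabla f_\pi(\varphi)\cdot u|\le2mH\|u\|_\infty^2.$$

*Proof.* Condition on the private randomness of the policy and simulator. The reward $r\in[0,1]$ at time $t$ is then the output of a decision tree with at most $mt$ flips. Let $p$ be the probability of a leaf, and let primes denote derivatives in direction $u$.

Assume first that no sine or cosine vanishes. If flip $j$ uses coin $i_j$, put $\xi_j=\cot\varphi_{i_j}$ for heads and $\xi_j=-\tan\varphi_{i_j}$ for tails. Given the earlier flips, $\xi_j$ has mean 0 and variance 1. Differentiation gives $p'=2p\sum_ju_{i_j}\xi_j$ and $p''=p(X-Y)$, where
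$$X=4\Big(\sum_ju_{i_j}\xi_j\Big)^2,\qquad Y=2\sum_ju_{i_j}^2(1+\xi_j^2).$$
Both are nonnegative and have mean at most $4mt\|u\|_\infty^2$. For $X$ this uses the orthogonality of martingale differences. Hence
$$|(\mathbb Er)''|=|\mathbb E[rX]-\mathbb E[rY]|\le4mt\|u\|_\infty^2,$$
and $|(\mathbb Er)'|\le2\sqrt{mt}\,\|u\|_\infty$. Both bounds extend to all $\varphi$ by continuity.

Now average over the private randomness, and over $t$ with weights $(1-\gamma)\gamma^t$. The bounds justify termwise differentiation, and the mean of $t$ is at most $H$. Taylor's theorem finishes the proof. □

So each policy's value is nearly affine on cells of width about $\Lambda^{-1/2}$. Solving one model per cell is not enough, because the best policy can change inside a cell. Our search locates $\varphi^*$ within its cell only in the directions that matter to the policies it has found. Set
$$\beta=\frac{\epsilon}{15H},\qquad h=\sqrt{\frac{\beta}{120mH}},\qquad\eta=\frac{\beta}{30H},$$
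$$D=\lceil H\ln(1/\eta)\rceil,\qquad\alpha=\eta/D,\qquad J=4^dd\ln(1/\beta).$$
The search uses two Monte Carlo subroutines.

**Fit**$(\pi,z)$ uses the simulator to estimate $f_\pi$ at $z$ and at each $z+(h/d)e_i$, with tolerance $\beta/(22d^2)$. It returns the affine function $\ell$ through these estimates.

**Test**$(\pi)$ runs $\pi$ from $s$ for $D$ steps in the learner's model, stopping at any $\perp$. It estimates the probability of meeting $\perp$ and the mean discounted return divided by $H$, both with tolerance $\eta$. If the first estimate exceeds $3\eta$, we say $\pi$ *escapes*. Otherwise Test returns the second estimate, $y$.

An estimate is *accurate* if it meets its tolerance.

**Proposition 1.** *Suppose the estimates are accurate and the learner's predictions are within $\alpha$.*

1. *$|\ell-f_\pi|\le\beta$ on $z+[-5h,5h]^d$.*
2. *If $\pi$ escapes, then following it for $D$ real steps meets $\perp$ with probability at least $\eta$.*
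3. *If $\pi$ does not escape, then $|y-f_\pi(\varphi^*)|\le7\eta\le\beta$.*

*Proof.* Write $\nu=\beta/(22d^2)$. By Lemma 3, each slope of $\ell$ is within $2mHh/d+2\nu d/h$ of the corresponding partial derivative at $z$. The error on the cube is therefore at most
$$\nu+(10mHh^2+10\nu d^2)+50mHh^2\le\beta.$$

Real and simulated trajectories, stopped at $\perp$, can be coupled except with probability $D\alpha=\eta$. An escaping policy meets $\perp$ in the model with probability above $2\eta$, which gives the second claim. For any other policy that probability is at most $4\eta$. Coupling, truncation and sampling each add at most $\eta$ to the error in $y$. □

---

**Algorithm 1** CellSearch$(s)$

- Cover $[0,2]^d$ by $\lceil1/h\rceil^d$ cells of the form $z+[-h,h]^d$.
- **For** each cell, set $F=z+[-h,h]^d$ and $K=[-2h,2h]^d$. **Repeat** $\lceil2^{d+5}J\rceil$ times, or until $F$ is empty:
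  1. Choose any $\varphi_0\in F$.
  2. Draw $w$ from $\varphi_0+2K$, within total variation $2^{-d-2}$ of uniform.
  3. Let $\pi=P(\theta(w))$ and run Test$(\pi)$. If $\pi$ escapes, **return** it.
  4. Let $y$ be the test value, and let $\ell=\mathrm{Fit}(\pi,z)$ have gradient $g$.
  5. Set $F=F\cap\{\varphi:|\ell(\varphi)-y|\le2\beta\}$ and $K=K\cap\{u:|g\cdot u|\le4\beta\}$.
- **Return** all tested policies with their test values.

---

**Proposition 2.** *Suppose the learner's predictions are within $\alpha$. With probability at least $1-\beta$, some estimate is inaccurate, or some policy escapes, or some tested policy satisfies $f_\pi(\varphi^*)\ge f^*-12\beta$.*

*Proof.* Consider a cell containing $\varphi^*$, and suppose there has been no inaccuracy or escape so far. By Proposition 1, $\varphi^*\in F$. The difference of any two points of $F$ lies in $K$. Hence
$$\varphi^*+K\subseteq\varphi_0+2K\subseteq z+[-5h,5h]^d.$$

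Let $\pi^*$ be optimal for the true model. Call a round *lucky* if $w-\varphi^*\in K$ and $\nabla f_{\pi^*}(\varphi^*)\cdot(w-\varphi^*)\ge0$. Since $K$ is symmetric, a uniform $w$ is lucky with probability at least $2^{-d-1}$. Our $w$ is thus lucky with conditional probability at least $2^{-d-2}$.

In a lucky round, Lemma 3 gives $f_{\pi^*}(w)\ge f^*-\beta$. The planner's policy then has $f_\pi(w)\ge f^*-2\beta$. Suppose it misses the target, so that $f_\pi(\varphi^*)<f^*-12\beta$. Proposition 1 gives $g\cdot(w-\varphi^*)>8\beta$.

Let $v$ maximize $g\cdot u$ over $K$. By convexity, $\frac34v+\frac14K\subseteq K$. By symmetry, every point $u$ of this subset has $g\cdot u\ge\frac12\,g\cdot v>4\beta$. Step 5 removes the whole subset, so the volume of $K$ is multiplied by at most $1-4^{-d}$.

On the other hand, each $\ell$ takes values in $[-\beta,1+\beta]$ on a cube of side $10h$, so $\|g\|_1\le1/(5h)$. Hence $K$ always contains $[-2\beta h,2\beta h]^d$, which is a $\beta^d$ fraction of its initial volume. At most $J$ lucky rounds can therefore miss the target.

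Count every round after an inaccuracy or escape as lucky. The number of lucky rounds then dominates a binomial variable of mean at least $8J$. By the Chernoff bound, it is at most $J$ with probability at most $e^{-3J}\le\beta$. □

## Learning with Class-Specific Planners

It remains to turn the search into an agent. Taking only the first action of a fresh policy on each step could multiply the search error by $H$. Correcting for that would cost another factor of $H^{d/2}$. We instead keep an *incumbent* policy and make it compete with the new ones, so that only the much smaller testing error accumulates.

---

**Algorithm 2** KWIK-CellSearch

Give the learner every real transition on which it answers $\perp$. At each step outside an exploration phase:

1. Run Test on the incumbent, if there is one, and run CellSearch$(s_t)$.
2. If some policy escapes, follow it for an *exploration phase* of $D$ steps.
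3. Otherwise make the policy with the largest test value the incumbent, and take one action from it.

Use enough rollouts that all estimates at step $t$ are accurate except with probability $\delta/(8(t+1)^2)$.

---

**Theorem 3.** *For any $(d,m)$-family with a class planner and a KWIK learner, Algorithm 2 has sample complexity*
$$O\!\left(\frac{H^4}{\epsilon^2}\ln\frac{2H}{\epsilon}\,\Big(B(\alpha,\delta/4)+\ln\frac2\delta\Big)\right).$$
*On each step it gives the planner at most $(C\Lambda)^{d/2}\ln(2H/\epsilon)$ models, where $C$ is an absolute constant. At step $t$, its simulator calls, learner calls, policy calls and arithmetic operations number at most*
$$(C\Lambda)^{d/2}\,\mathrm{poly}(d,H,1/\epsilon)\,\ln\frac{t+2}{\delta},$$
*where the degree of the polynomial is an absolute constant.*

### Proof of Theorem 3

*Computation.* There are $O(\Lambda)^{d/2}$ cells, each with $O(8^dd\ln(1/\beta))$ rounds. This gives the number of models. Hoeffding's inequality bounds the number of rollouts, and choosing $\varphi_0$ is a linear program.

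For the sampling step we use a standard result (Dyer, Frieze, and Kannan 1991; Lovász and Vempala 2006). Suppose a convex body in $\mathbb R^d$ is given by a membership test and lies between known concentric balls whose radii have ratio $A$. Then it can be sampled within total variation $\xi$ of uniform using $\mathrm{poly}(d,A,1/\xi)$ tests and operations. Since estimates lie in $[0,1]$, we always have $\|g\|_1\le d^2/h$, so $A=\mathrm{poly}(d/\beta)$. All factors of the form $2^{O(d)}$ are absorbed into $C$.

*Exploration.* If adapted indicators $X_j$ have conditional means $\rho_j$, then $\exp\sum_j(\rho_j/2-X_j)$ is a supermartingale. So, except with probability $\delta'$, at all times
$$\sum_j\rho_j\le2\Big(\sum_jX_j+\ln\frac1{\delta'}\Big).\tag{2}$$

Write $B=B(\alpha,\delta/4)$. Let $\tau$ be the first step at which an estimate is inaccurate, or the learner holds an inaccurate prediction, or the learner has received more than $B$ observations. Then $\Pr[\tau<\infty]\le\delta/2$.

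Each phase begun before $\tau$ meets $\perp$ with conditional probability at least $\eta$, and at most $B+1$ of these phases do so. By (2), except with probability $\delta/4$, the number of such phases is at most
$$E=\frac2\eta\Big(B+1+\ln\frac4\delta\Big).$$
Call the start of each such phase an *incident*, and count $\tau$ as an incident too. Let $\rho_t$ be the conditional probability, at the start of step $t$, of an incident in steps $t,\dots,t+D$.

**Lemma 4.** *If the agent searches at step $t\le\tau$, then $V_t^{\mathcal A}/H\ge V^*(s_t)/H-14\beta-\rho_t$.*

*Proof.* Condition on the history at the start of step $t$. Let $v^\pi$ and $v^*$ denote true values divided by $H$. Let $\sigma$ be the first incident at or after $t$, and let $\pi_j$ be the incumbent chosen at step $j$. Define $W_j=v^{\pi_j}(s_j)$ for $j<\sigma$, and $W_j=0$ otherwise.

By Proposition 1, the policy chosen at a step $j<\sigma$ is within $14\eta$ of every policy tested there. Proposition 2 therefore gives
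$$\mathbb EW_t\ge v^*(s_t)-13\beta-14\eta-\Pr[\sigma=t].$$

The event $j<\sigma$ is determined before the action at step $j$ is drawn. If also $j+1<\sigma$, then $\pi_j$ is tested again, so $v^{\pi_j}(s_{j+1})\le W_{j+1}+14\eta$. The Bellman equation for $\pi_j$ now gives
$$\mathbb EW_j\le\mathbb E[(1-\gamma)r_j+\gamma W_{j+1}]+14\eta+\Pr[\sigma=j+1].$$
Unrolling this for $D$ steps and using $\gamma^D\le\eta$ yields
$$\mathbb EW_t\le V_t^{\mathcal A}/H+14\eta H+\eta+\Pr[t<\sigma\le t+D].$$
Combining the two bounds proves the lemma, since $15\eta+14\eta H\le\beta$. □

*Counting bad steps.* Because $\epsilon/H=15\beta$, a bad search step $t\le\tau$ has $\rho_t>\beta$. Split the time steps into residue classes modulo $D+1$. Within a class, the windows $t,\dots,t+D$ are disjoint, so at most $E+1$ of them contain an incident.

Apply (2) to each class with $\delta'=\delta/(4(D+1))$. With probability at least $1-\delta$, we have $\tau=\infty$ and all the bounds above hold. The number of bad steps is then at most
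$$DE+\frac{2(D+1)}{\beta}\Big(E+1+\ln\frac{4(D+1)}\delta\Big).$$
Substituting the parameters gives the theorem. □

## Related Work and Conclusions

Earlier polynomial reductions from exploration to planning in factored MDPs ask the planner to solve modified models, with altered rewards or extra states or actions (Kearns and Koller 1999; Xu and Tewari 2020; Rosenberg and Mansour 2021). The same is true of KWIK-Rmax (Li 2009; Walsh, Goschin, and Littman 2010). Theorems 1 and 2 show that this extra ability is essential in general. In the vault domain, a planner that accepted a bonus for flipping an unknown coin would reveal a key at once.

Posterior sampling plans only inside the class, but the guarantee of Osband and Van Roy (2014) is an average over a prior. Theorem 1 applies to it in the worst case. Algorithms for finite classes (Lattimore, Hutter, and Sunehag 2013) can be run on a cover of the class, whereas Theorem 3 uses cells too coarse to determine values to within $\epsilon$. Gast, Gaujal, and Khun (2022) found a conflict between one form of optimism and index planners for Markovian bandits. Our lower bounds do not depend on the exploration strategy.

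The closest hardness results are those of Kane et al. (2022), who hide a satisfying assignment in the parameters of a linear value function, and Golowich, Moitra, and Rohatgi (2024), who separate exploration from regression cryptographically. We borrow the idea of a hidden assignment. The new parts here are the exponent, its matching algorithm, and hard families that have a KWIK learner and can be planned in efficiently at every parameter value.

Several other ingredients are known. The exponent $d/2$ is that of global optimization of a single smooth function (Nemirovski and Yudin 1983). Drawing a parameter that is optimistic with fixed probability comes from linear Thompson sampling (Agrawal and Goyal 2013; Abeille and Lazaric 2017). Explicit exploration phases are due to Kearns and Singh (2002), and the incumbent rule is a form of policy switching (Chang, Givan, and Chong 2004).

Our bounds still differ by $2^{O(d)}$ and by a polynomial of fixed degree, which matters when $d$ is very small. The hard domains are also artificial. It remains open which natural classes, beyond those closed under exploration bonuses, allow polynomial-time exploration with their own planners.
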